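# The Price of Exact Inference in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a coefficient of a sparse linear model with more variables than observations can be tested exactly, that is, with null rejection probability equal to $\alpha$ at the given design and sample size. If the error law is unknown, even within an arbitrarily small family of normal scale mixtures, then for almost every design the only exact test ignores the data. If the errors are Gaussian with unknown variance, exact tests exist and have a sharp detection boundary. For Gaussian designs with $p$ nuisance variables, at most $k$ of them active, the squared standardized effect must reach $2k\lfloor a\rfloor$, where $a=\log(p/k)/\log\{n/(k\log(p/k))\}$, away from the jumps of the integer part. Below this value the worst-case power of every exact test is at most $\alpha+o(1)$. Above it, an exact test that averages over random splits has power tending to one uniformly in the nuisance parameters, without any screening property.

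**Keywords:** detection boundary, exact test, high-dimensional linear regression, Multisplit, sign-flipping

## 1 Introduction

In classical linear regression, the null rejection probability of the $t$-test equals the nominal level whatever the nuisance parameters are. This property is lost when variables outnumber observations. Tests based on the debiased Lasso are exact only asymptotically (Zhang and Zhang, 2014; van de Geer et al., 2014). Sample splitting is exact provided that no active variable is missed (Wasserman and Roeder, 2009; Meinshausen et al., 2009). Other methods regain exactness by changing the parameter (Lee et al., 2016) or by averaging over a design of known law (Candès et al., 2018).

Vesely, Goeman and Finos (2022) combine repeated splits with sign-flipped scores in order to obtain exact tests in high dimensions. They state that their test of a single coefficient is exact at every sample size, and ask whether it inherits the robustness of sign-flipping. In this paper we ask whether any test can have these properties, and at what cost in power.

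First, we show that exactness and robustness are incompatible. When there are at least $n$ nuisance variables, no non-trivial test is exact under an unknown error law, even if at most one of those variables is active. Then we solve the Gaussian problem. Exactness forces the power function to be flat at the origin, to an order that depends on the number of variables. This gives a finite-sample bound on the power of all exact tests. Our main result is that a multisplit test attains the bound, including its constant. Where asymptotic tests detect effects of order $n^{-1/2}$, exactness therefore multiplies the squared detectable effect by a factor of order $k\lfloor a\rfloor$.

The paper is organized as follows. Section 2 gives the model and reviews earlier work. Sections 3 and 4 treat unknown and Gaussian error laws, respectively, and Section 5 considers tests that are nearly exact. All proofs are in the appendix.

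## 2 High-dimensional linear regression

We separate the tested variable $x\in\mathbb R^n$ from the nuisance variables $Z=(z_1,\dots,z_p)\in\mathbb R^{n\times p}$, and write
$$Y=x\beta+Z\gamma+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I).\tag{1}$$
The vector $\gamma$ is $k$-sparse, meaning that it has at most $k$ non-zero entries. The hypothesis is $\beta=0$. A test is a measurable function $\phi:\mathbb R^n\to[0,1]$, which may depend on the design and gives the probability of rejection. It is *exact* at level $\alpha\in(0,1)$ if
$$\mathbb E\,\phi(Z\gamma+\sigma\varepsilon)=\alpha\qquad\text{for all $k$-sparse $\gamma$ and all $\sigma>0$.}\tag{2}$$
The design is held fixed in (2). Some authors call a test exact when its level is at most $\alpha$; our results do not restrict such conservative tests. They do apply to uniformly distributed p-values and to confidence sets with constant coverage. By continuity of the power function, they also apply to all unbiased tests.

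The negative results hold for finite $n$ and Lebesgue-almost every $Z$. For the asymptotic results, define
$$K=k\log(p/k),\qquad \Lambda=\log(n/K),\qquad a=\log(p/k)/\Lambda .$$

**Assumption 1** (sparsity). *We have $p\ge n$ and $1\le k\le n/2$. As $n\to\infty$, $K/n\to0$ and $ka\to\infty$.*

Then $\Lambda\to\infty$, $k=o(K)$ and eventually $a\ge1$. The condition $ka\to\infty$ holds if $k\to\infty$ or if $\log p/\log n\to\infty$.

**Assumption 2** (design). *The rows of $Z$ are independent $\mathcal N_p(0,\Sigma)$ with $\Sigma$ non-singular. Moreover $x=Z\pi+\tau\xi$, where $\pi$ is $k$-sparse, $\tau>0$, and $\xi\sim\mathcal N_n(0,I)$ is independent of $Z$.*

No bound on the eigenvalues of $\Sigma$ is needed. For $k\ge2$ the assumption covers the Toeplitz designs of Meinshausen et al. (2009) and Vesely et al. (2022).

### 2.1 Multisplit and sign-flipping

The Multisplit selects variables on one part of the data and tests them on the other. Its guarantee rests on the screening property, usually obtained from a lower bound on the non-zero coefficients. Such a bound does not make (2) easier to satisfy. On each support the rejection probability is analytic in $\gamma$, so equality for large coefficients implies equality for all.

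The sign-flipping tests of Hemerik et al. (2020) and De Santis et al. (2022) are asymptotically exact and robust to misspecified variances. In finite samples, Lei and Bickel (2021) give an exact test for exchangeable errors when $p$ is at most about $\alpha n$. Wen et al. (2022), Guan (2024) and Li et al. (2026) bound the level by $\alpha$ or $2\alpha$ when $p<n/2$. None of these constructions reaches $p\ge n$.

### 2.2 Similar tests

Tests satisfying (2) are classically called similar. Lehmann and Stein (1949) characterized them under group invariance, and Wijsman (1958) and Linnik (1968) studied them in exponential families with constrained parameters. Andrews (2012) showed that similarity is costly for moment inequalities.

The closest result for sparse models that we know is by Ben-Haim and Eldar (2010). They use first derivatives at points of non-maximal support to rule out unbiased estimators, and our power bound extends this idea to high order. The link between harmonic polynomials and vanishing spherical means, which underlies our construction, is known in integral geometry (Agranovsky and Quinto, 1996). Without the exactness constraint, the minimax rate is $n^{-1/2}+k\log p/n$ (Cai and Guo, 2017).

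## 3 Distribution-free inference

In this section we enlarge the Gaussian family slightly. Fix a non-degenerate compact interval $J\subset(0,\infty)$, however short. We consider errors $\sigma_i\varepsilon_i$, where the scales $\sigma_i$ are drawn from an unknown distribution on $J$, independently of each other and of $\varepsilon$.

**Theorem 1.** *Let $p\ge n$. For almost every $Z$, a test that has null rejection probability $\alpha$ for all these error laws and all 1-sparse $\gamma$ equals $\alpha$ almost everywhere.*

These errors are i.i.d. and symmetric, and they are mixtures of heteroscedastic Gaussian errors. Hence the theorem excludes tests that are exact under exchangeability, under sign symmetry, or under normality with unequal variances.

The condition $p\ge n$ is sharp. If $p<n$, take $w\ne0$ with $Z^\top w=0$. Then $\alpha+\min(\alpha,1-\alpha)\operatorname{sign}(w^\top Y)$ is exact for all independent symmetric errors.

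## 4 Exact inference with Gaussian errors

### 4.1 A bound on the power

We return to model (1). The power function of an exact test is constant along any $k$ columns of $Z$. The next lemma shows that derivatives along such columns generate all derivatives of low order.

**Lemma 1.** *Let $1\le B\le k$ and $r\ge1$ be integers with*
$$B\binom{\lceil n/B\rceil+r-1}{r}\le p,\tag{3}$$
*and let $d=(k-B+1)r$. For almost every $Z$, the products $\prod_{i=1}^k(z_{j_i}^\top u)^{l_i}$ with $\sum_il_i\le d$ span the polynomials in $u\in\mathbb R^n$ of degree at most $d$.*

**Theorem 2.** *Let $0\le k_0<k$, let $1\le B\le k-k_0$ and $r\ge1$ satisfy (3), and put $d=(k-k_0-B+1)r$. For almost every $Z$ the following holds. If $\phi$ satisfies (2) for one value of $\sigma$, then for every $k_0$-sparse $\gamma_0$ and every $\mu\in\mathbb R^n$ with $b=\|\mu\|/\sigma\le\sqrt{2d}$,*
$$\bigl|\mathbb E\,\phi(Z\gamma_0+\mu+\sigma\varepsilon)-\alpha\bigr|\le\sqrt{2(d+1)}\,\exp\{-(\sqrt{2d}-b)^2/4\}.$$

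As $\mu$ is arbitrary, the bound also applies to tests of a subset of coefficients, with $Z$ collecting the variables outside the subset. It does not involve the size of $\gamma_0$. Strong nuisance signals therefore remove no part of the cost due to the remaining $k-k_0$ coefficients.

For illustration, take the dimensions of the riboflavin data analyzed by Vesely et al. (2022), $n=71$ and $p=4087$, and allow $k=35$. Then (3) holds with $B=1$ and $r=2$. For almost every design of this size, an exact test has power below $\alpha+0.003$ at $\gamma=0$ and $|\beta|\,\|x\|=6\sigma$.

### 4.2 An exact multisplit test

We first select variables on a small part of the sample and project them out of the rest. This leaves a vector $w\in\mathbb R^\nu$, with $n/2\le\nu\le n$. Its null law is $\mathcal N_\nu(W\gamma,\sigma^2I)$, where $W$ is the projected nuisance matrix. Under the alternative its mean has a component along a unit vector $v$. We seek a function of $w$ that has null mean zero, takes values almost in $[0,1]$, and is close to one under the alternative.

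Fix $\eta\in(0,1)$, and take $\delta\in(0,1/10)$ so small that $(1+3\delta)^2(1+\delta)<(1-\delta)(1+\eta/2)$. Put
$$r=\lfloor(1+\eta)a\rfloor,\quad d=\lceil(1+\delta)kr\rceil,\quad L=\lceil20K/\delta\rceil,\quad N=\lceil(1-\delta)\nu\rceil,\quad \lambda=1-\delta .$$
Assumption 1 is in force throughout this subsection, and $n$ is large. Thus $d\to\infty$ and $K/(2\Lambda)\le d=o(K)$.

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$ in dimension $N$, and let $n_l$ be its dimension. The starting point is a threshold function without harmonics of low degree.

**Lemma 2.** *For $D\in\{d,L\}$ there is a function $h_D$ on $[-1,1]$ such that $-o(1)\le h_D\le1+o(1)$, and $h_D(t)\ge1-o(1)$ for $|t|\ge(1+3\delta)\sqrt{2D/N}$. For a unit vector $y\in\mathbb R^N$, the component of $u\mapsto h_D(y^\top u)$ in $\mathcal H_l$ vanishes for $l\le D$, and has $L^2$ norm at most $2\lambda^l$ for all $l$.*

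Above degree $d$ the null hypothesis imposes few constraints. Let $s_l$ be the dimension of the span of the polynomials $u\mapsto(u^\top W\gamma)^l$, with $\gamma$ ranging over the $k$-sparse vectors.

**Lemma 3.** *For every $W\in\mathbb R^{\nu\times p}$ and every $l$, we have $s_l\le e^{2K}\lambda^{-l/2}$. Moreover $s_l\le n_le^{-c\Lambda l}$ for $d<l\le L$, where $c=c(\eta,\delta)>0$.*

For most $v$, we can therefore make $h_d$ exact by a correction that is small in $L^2$. The difficulty is that a test must lie in $[0,1]$ everywhere, while the correction can be large at some points. We resolve this by splitting again, using one part to detect such points, and averaging over all splits.

Let $V$ be a uniformly random $N$-dimensional subspace of $\mathbb R^\nu$, with projection $P_V$. Denote by $u$, $u'$ and $v_V$ the unit vectors in the directions of $P_Vw$, $P_{V^\perp}w$ and $P_Vv$. Let $\mathcal C_l(V)$ be the span of the components in $\mathcal H_l(V)$ of the polynomials that define $s_l$.

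Let $H^D_{V,l}$ be the orthogonal projection of $h_D(v_V^\top\,\cdot)$ onto $\mathcal C_l(V)$, regarded as a homogeneous harmonic polynomial on $V$. The corrected functions and the sizes of the corrections are
$$\psi_{V,D}(u)=h_D(v_V^\top u)-\sum_{l>D}H^D_{V,l}(u),\qquad M_l(y)=\bigl\{\mathbb E_V\,H^d_{V,l}(P_Vy)^2\bigr\}^{1/2}.$$
Let $G$ be the closed set of unit vectors $y\in\mathbb R^\nu$ such that
$$M_l(y')\le\Lambda^{-l}\bigl(1+\sqrt{n/K}\,\|y'-y\|\bigr)^l\qquad\text{for all unit $y'$ and all $d<l\le L$.}\tag{4}$$
Finally, define the scale-invariant function
$$f(w)=\mathbb E_V\bigl[\mathbf 1\{u'\in G\}\,\psi_{V,d}(u)+\mathbf 1\{u'\notin G\}\,\psi_{V,L}(u)\bigr],\qquad f(0)=0.\tag{5}$$

**Proposition 1.** *Fix $C_0>0$. For every $W$, and all unit vectors $v$ outside a set of uniform probability at most $e^{-4K}$, the function $f$ is well defined and:*

*(a) $\mathbb Ef(W\gamma+\sigma\varepsilon)=0$ for all $k$-sparse $\gamma$ and all $\sigma>0$;*

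*(b) $-o(1)\le f\le1+o(1)$ on all of $\mathbb R^\nu$;*

*(c) $\mathbb Ef(bv+\rho+\varepsilon)\ge1-o(1)$ whenever $b^2\ge(2+\eta)kr$, $\|\rho\|^2\le C_0K$ and $|v^\top\rho|\le C_0K/\sqrt n$.*

*The $o(1)$ terms are uniform in $\nu$, $W$, $v$, $b$ and $\rho$.*

The vector $\rho$ represents active variables that the selection has missed. By (a), missing them has no effect on the level.

### 4.3 The detection boundary

For a given design, the best power that an exact test can guarantee is
$$\operatorname{pow}(s)=\sup_{\phi\text{ exact}}\ \inf\bigl\{\mathbb E\,\phi(x\beta+Z\gamma+\sigma\varepsilon):\ n\tau^2\beta^2/\sigma^2\ge s,\ \gamma\text{ is $k$-sparse}\bigr\}.$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. Let $r_-=\max\{1,\lfloor(1-\eta)a\rfloor\}$ and $r_+=\lfloor(1+\eta)a\rfloor$. Then, in probability over the design,*
$$\operatorname{pow}\bigl(2(1-\eta)kr_-\bigr)\longrightarrow\alpha,\qquad \operatorname{pow}\bigl(2(1+\eta)kr_+\bigr)\longrightarrow1 .$$

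Suppose that $a$ tends to infinity, to one, or to a non-integer. Since $\eta$ is arbitrary, the power jumps from $\alpha$ to one at
$$|\beta|\sim\frac{\sigma}{\tau}\sqrt{\frac{2k\lfloor a\rfloor}{n}}.$$
For $p=n^{A}$ and $k=n^{\vartheta}$, with $0<\vartheta<1\le A$, we have $a\to(A-\vartheta)/(1-\vartheta)$. The boundary is thus a staircase in the number of variables. It is the same whether or not $\sigma$ is known, because Theorem 2 uses a single value of $\sigma$.

## 5 Approximate exactness

The loss of power does not depend on strict equality in (2). Suppose that $Z$ has rank $n$, and let $\kappa$ be the ratio of its Frobenius norm to its $n$-th singular value. For well-conditioned Gaussian designs with $p\ge2n$, $\kappa$ is of order $\sqrt n$.

**Proposition 2.** *Suppose that, for one value of $\sigma$ and all $k$-sparse $\gamma$, the null rejection probability of $\phi$ is within $\Delta\le1$ of $\alpha$. Then for every $d\le k$ and every $\mu$, with $b=\|\mu\|/\sigma$,*
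$$|\mathbb E\,\phi(\mu+\sigma\varepsilon)-\alpha|\le14\sqrt\Delta\,(1+\kappa b)^d+\frac{b^{d+1}}{\sqrt{(d+1)!}}.$$

Let $k\to\infty$, with $\kappa$ at most polynomial in $n$. If $\Delta$ decays faster than every power of $n$, then the power at any bounded $b$ tends to $\alpha$.

## 6 Discussion

We have determined what finite-sample exactness costs in sparse high-dimensional regression. Under an unknown error law it cannot be achieved by a non-trivial test. Under Gaussian errors it can be achieved without screening, at the boundary given in Theorem 3. In particular, under Assumptions 1 and 2 no procedure whose selection rule is computed from the data can be both exact and powerful against all effects of order $n^{-1/2}$. Root-$n$ power requires accepting either conservative or approximate error control.

The test of Section 4.2 establishes what is attainable, and is not proposed as an algorithm. It is randomized, and it projects onto spaces of exponential dimension. Whether an efficiently computable exact test reaches the boundary is open.

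When $a$ tends to an integer $a_0\ge2$, Theorem 3 only places the boundary between $2k(a_0-1)$ and $2ka_0$. Our negative results exclude a null set of designs, so discrete designs need separate study. It would also be useful to know the sharp trade-off between $\Delta$ and power.

## Appendix A. Proofs

The positive constants $c$ and $C$ may change from line to line, and depend only on $\eta$, $\delta$ and $C_0$.

### A.1 Spherical harmonics

We use the following standard facts (Atkinson and Han, 2012). The unit sphere of $\mathbb R^N$ carries the uniform probability, and $\mathcal H_l$ consists of the homogeneous harmonic polynomials of degree $l$.

1. The spaces $\mathcal H_l$ decompose $L^2$ orthogonally. For $l\ge2$ we have $n_l\ge\binom{N+l-2}{l}\ge(N/l)^l$. Every $H\in\mathcal H_l$ satisfies $\|H\|_\infty^2\le n_l\|H\|_2^2$.

2. For a unit vector $y$, the density of $t=y^\top u$ is proportional to $(1-t^2)^{(N-3)/2}$. The reproducing kernel $R_l(y,u)$ of $\mathcal H_l$ is a polynomial of degree $l$ in $t$. The component in $\mathcal H_l$ of a function of $t$ has the form $\theta_lR_l(y,\cdot)$, with squared norm $\theta_l^2n_l$. For the function $t^l$ we have $\theta_l\ne0$.

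3. The mean of $H\in\mathcal H_l$ over $\{u:y^\top u=t\}$ is $P_l(t)H(y)$, where $P_0=1$, $P_1=t$ and
$$(l+N-2)P_{l+1}=(2l+N-2)\,tP_l-lP_{l-1}.$$
Induction on the ratio $P_l/P_{l-1}$ gives $P_l(t)\ge(t/2)^l$ whenever $t>0$ and $4l\le(N-2)t^2$.

4. Let $g$ be standard Gaussian and $H\in\mathcal H_l$. Integration by parts gives $\mathbb E\|\nabla^iH(g)\|^2=\frac{l!}{(l-i)!}\mathbb EH(g)^2$, in the Hilbert–Schmidt norm. Gaussian hypercontractivity (Janson, 1997) gives $\|H(g)\|_q\le(q-1)^{l/2}\|H(g)\|_2$ for $q\ge2$. Since $\|g\|$ is independent of $g/\|g\|$, the same inequality holds on the sphere.

5. If $F$ is 1-Lipschitz on the sphere, then $P(|F-\operatorname{med}F|\ge t)\le2e^{-cNt^2}$ (Ledoux, 2001).

### A.2 Distribution-free inference

**Proof of Theorem 1.** Let $\mathcal G$ be the group of signed permutation matrices. We first show that almost every $Z$ has the following property: for every $\omega\in\mathbb R^n$ there is a column $z$ such that
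$$z^\top(g\omega-\omega)\ne0\qquad\text{for all $g\in\mathcal G$ with $g\omega\ne\omega$.}\tag{6}$$

Fix $g_1,\dots,g_n\in\mathcal G$. Put $E_0=\mathbb R^n$ and $E_j=\{\omega\in E_{j-1}:z_j^\top(g_j\omega-\omega)=0\}$. The space $E_{j-1}$ depends only on the earlier columns. Hence, for almost every $z_j$, either $g_j$ fixes $E_{j-1}$ pointwise or $\dim E_j<\dim E_{j-1}$. Discard the corresponding null sets for all the finitely many sequences $g_1,\dots,g_n$. If (6) fails at $\omega$ for every column, there is a sequence with $\omega\in E_n$ and $g_j\omega\ne\omega$ for all $j$. The dimension then drops $n$ times, so $\omega=0$, a contradiction.

Now put $f=\phi-\alpha$. For a column $z$ and $t\in\mathbb R$, define
$$\bar f(e)=\sum_{g\in\mathcal G}f(tz+ge),\qquad m(\sigma_1,\dots,\sigma_n)=\mathbb E\bar f(\sigma_1\varepsilon_1,\dots,\sigma_n\varepsilon_n).$$
The function $m$ is symmetric, and it integrates to zero against $F^{\otimes n}$ for every distribution $F$ on $J$. Let $F$ put mass $w_i$ at $\sigma_i$. The coefficient of $w_1\cdots w_n$ in the resulting homogeneous polynomial shows that $m=0$ on $J^n$. As $\bar f$ is even in each coordinate, uniqueness of the Laplace transform in $e_1^2,\dots,e_n^2$ gives $\bar f=0$ almost everywhere.

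Substitute $e=y-tz$ and write $f_g=f\circ g$. Then $\sum_gf_g\{y+t(g^\top z-z)\}=0$. Taking Fourier transforms of tempered distributions, we obtain $\sum_g\exp\{it\,z^\top(g\omega-\omega)\}\hat f_g=0$. Integrating over $t$ against a Schwartz function gives
$$\sum_{g\in\mathcal G}\chi\bigl(z^\top(g\omega-\omega)\bigr)\hat f_g=0\tag{7}$$
for every smooth $\chi$ with compact support.

Suppose that $f\ne0$. Choose $\omega_0$ in the support of $\hat f$ whose stabilizer $\mathcal G_0$ has minimal size, and take $z$ as in (6). Let $\chi$ equal one near zero and vanish near the values $z^\top(g\omega_0-\omega_0)$ for $g\notin\mathcal G_0$. By (7), $\sum_{g\in\mathcal G_0}\hat f_g=0$ near $\omega_0$.

Multiply $\hat f$ by a smooth cutoff that is radial about $\omega_0$, equals one near $\omega_0$, and has sufficiently small support. The result is the transform of a bounded continuous function $f_0\ne0$. The cutoff is invariant under $\mathcal G_0$, so $\sum_{g\in\mathcal G_0}f_0\circ g=0$.

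Points near $\omega_0$ have stabilizers contained in $\mathcal G_0$. By minimality, $\hat f_0$ is therefore supported in the subspace $E$ fixed by $\mathcal G_0$. On any line orthogonal to $E$, the function $f_0$ is bounded and has spectrum in $\{0\}$, so it is constant. Since $gy-y$ is orthogonal to $E$ for $g\in\mathcal G_0$, we get $f_0\circ g=f_0$. Hence $|\mathcal G_0|f_0=0$, a contradiction. ∎

### A.3 The bound on the power

**Proof of Lemma 1.** The spanning property says that some minor of a matrix with entries polynomial in $Z$ is non-zero. It therefore suffices to exhibit one $Z$ that has it.

Divide the coordinates into at most $B$ groups of size at most $\lceil n/B\rceil$. Powers of linear forms span the homogeneous polynomials of each degree. By (3), we can thus assign to each group some columns, supported on it, whose $r$-th powers span the forms of degree $r$ in its coordinates. By differentiation, the same columns do so in every lower degree.

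Consider a monomial of degree at most $d$, with degree $d_i$ in group $i$. It is a product of $\sum_i\lceil d_i/r\rceil\le d/r+B-1=k$ monomials, each of degree at most $r$ and confined to one group. Expanding each factor in powers of the columns proves the claim. ∎

**Proof of Theorem 2.** Take $\sigma=1$, and let $\Psi(\mu)=\mathbb E\phi(Z\gamma_0+\mu+\varepsilon)-\alpha$. This smooth function vanishes on the span of any $k-k_0$ columns. Apply Lemma 1 with $k-k_0$ in place of $k$, reading polynomials as differential operators. It follows that all derivatives of $\Psi$ of order at most $d$ vanish at zero.

Integrate out the coordinates orthogonal to $\mu$. Then $\Psi(\mu)=\int g(t)\varphi(t-b)\,dt$, where $\varphi$ is the standard normal density and $|g|\le1$. The vanishing derivatives give $\int gq\varphi=0$ for all polynomials $q$ of degree at most $d$.

Let $e_l$ be the orthonormal Hermite functions in $L^2(\mathbb R)$. Each is a polynomial of degree $l$ times $\varphi$, and $-e_l''+t^2e_l=(2l+1)e_l$. Their generating function gives
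$$\varphi(t-b)=(2\sqrt\pi)^{-1/2}\sum_{l\ge0}e^{-b^2/4}\frac{(b/\sqrt2)^l}{\sqrt{l!}}\,e_l(t).$$
Only the part $R$ of this sum with $l>d$ contributes to $\Psi(\mu)$. Let $T$ be Poisson with mean $b^2/2\le d$. By Cauchy–Schwarz,
$$\Psi(\mu)^2\le\pi\int(1+t^2)R^2\le\pi\int\{(1+t^2)R^2+R'^2\}=\sqrt\pi\,\mathbb E[(T+1)\mathbf 1\{T>d\}].$$
The last expectation is at most $(d+1)P(T\ge d)$. The Chernoff bound gives $P(T\ge d)\le\exp\{-(\sqrt d-b/\sqrt2)^2\}$, and the result follows. ∎

### A.4 The multisplit test

**Proof of Lemma 2.** We begin with a restricted range inequality of the type of Mhaskar and Saff (1984). Put $t_0=\sqrt{2D/(N-3)}$ and $t=t_0s$. The weight of Fact 2 becomes $\omega(s)=(1-t_0^2s^2)_+^{(N-3)/2}$. It is at most $e^{-Ds^2}$ everywhere. Since $D=o(N)$, it is at least $e^{-Ds^2-o(D)}$ on $[-1,1]$.

Let $q$ be a polynomial of degree at most $D$, and put $I=\int_{-1}^1|q|e^{-Ds^2}ds$. Let $y>0$ satisfy $\cosh y\ge1+\delta$. The function $\log|\zeta^Dq\{(\zeta+\zeta^{-1})/2\}|$ is subharmonic in the unit disc. Evaluating it at $\zeta=e^{-y}$ gives
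$$\log|q(\cosh y)|\le Dy+\int_0^\pi\log|q(\cos\theta)|\,p_y(\theta)\,d\theta,$$
where $p_y$ is the Poisson kernel, written as a probability density on $[0,\pi]$. It satisfies $p_y\le C$ and $\int\cos^2\theta\,p_y=(1+e^{-2y})/2$.

Write the logarithm in the integrand as
$$\log\{|q(\cos\theta)|e^{-D\cos^2\theta}\sin\theta\}+D\cos^2\theta-\log\sin\theta .$$
Jensen's inequality for the first term yields
$$|q(\cosh y)|\,e^{-D\cosh^2y}\le CI\exp\{-D(\tfrac12\sinh2y-y)\}.$$
Integrate this bound, and treat negative $s$ in the same way. We obtain
$$\int_{|s|\ge1+\delta}|q|\,\omega\le e^{-cD+o(D)}\int|q|\,\omega .$$

Thus the functional $q\mapsto\int_{|s|\ge1+\delta}q\omega$ has norm $o(1)$ on these polynomials, viewed in $L^1(\omega)$. By the Hahn–Banach theorem it is represented by a function of supremum norm $o(1)$. Subtracting this function from $\mathbf 1\{|t|\ge(1+\delta)t_0\}$ gives a function $h^0(t)$ with no harmonics of degree at most $D$.

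For a unit vector $y$, define $h_D(y^\top u)$ as the value at $\lambda u$ of the harmonic extension of $h^0(y^\top\cdot)$. This multiplies the component in $\mathcal H_l$ by $\lambda^l$ and preserves upper and lower bounds.

The harmonic measure at $\lambda u$ is the law of $Tu+\sqrt{1-T^2}\,e$, where $e$ is a uniform unit vector orthogonal to $u$. Harmonics of degrees one and two give $\mathbb ET=\lambda$ and $\operatorname{var}T\le1/N$. Also $y^\top e=O_P(N^{-1/2})=o_P(t_0)$. Since $\lambda(1+3\delta)>1+\delta$, we have $h_D\ge1-o(1)$ on the stated range. ∎

**Proof of Lemma 3.** The span in question is contained in the span of the monomials of degree $l$ in at most $k$ of the linear forms given by the columns of $W$. Hence
$$s_l\le\binom pk\binom{l+k}k\le e^{K+k}\lambda^{-l/2}(1-\sqrt\lambda)^{-k}.$$
The first claim follows from $k=o(K)$.

Let $d<l\le L$. In such a monomial, call a factor heavy if its exponent exceeds $r$. Suppose that there are $j$ heavy factors, of total degree $i$. Then
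$$i\ge(r+1)j\ge(1+\eta)aj,\qquad i\ge l-kr\ge\frac{\delta l}{1+\delta}.$$
The number of possible heavy parts is at most
$$2^l\binom pj\le2^le^k(p/k)^j\le C^le^{\Lambda i/(1+\eta)}.$$
The remaining factor lies in the space of all forms of degree $l-i$. This space has dimension at most $(2n)^{l-i}/(l-i)!\le C^l(n/l)^{l-i}$.

Sum over $i$ and $j$, and use $\log(n/l)\ge\Lambda-C$. This gives
$$s_l\le C^l(n/l)^l\exp\Bigl\{-\frac{\eta}{1+\eta}\,\frac{\delta}{1+\delta}\,\Lambda l\Bigr\}.$$
By Fact 1, $n_l\ge\{n/(3l)\}^l$. As $\Lambda\to\infty$, the second claim follows. ∎

**Proof of Proposition 1.**

*Step 1: typical directions.* Let $R_{V,l}$ be the reproducing kernel of $\mathcal C_l(V)$, and put $Q_l(v)=\mathbb E_VR_{V,l}(v_V,v_V)$. By Fact 2, $H^D_{V,l}=\theta_lR_{V,l}(v_V,\cdot)$ with $\theta_l^2n_l\le4\lambda^{2l}$. Together with Fact 1, this gives
$$\mathbb E_V\|H^D_{V,l}\|_2^2\le4Q_l(v)/n_l,\qquad \mathbb E_V\|H^D_{V,l}\|_\infty^2\le4\lambda^{2l}Q_l(v).\tag{8}$$

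Let $v$ be uniform. Then $v_V$ is uniform for each fixed $V$, and $R_{V,l}(v_V,v_V)$ is a sum of at most $s_l$ squares of normalized harmonics. Hence $\mathbb EQ_l\le s_l$. By Fact 4 and Minkowski's inequality, $\|Q_l\|_q\le(2q)^ls_l$ for $q\ge1$. We keep those $v$ for which
$$Q_l(v)\le e^{5K}\lambda^{-l}s_l\quad\text{for all }l,\qquad Q_l(v)\le n_l\Lambda^{-4l}\quad\text{for }d<l\le L.\tag{9}$$

By Markov's inequality the first condition fails with probability at most $e^{-5K}/\delta$. By Lemma 3, for fixed $q$ and large $n$, the second fails with probability at most $\sum_{l>d}e^{-qc\Lambda l/2}$. Since $\Lambda d\ge K/2$, this is below $e^{-5K}$ for a large enough constant $q$. The total is below $e^{-4K}$.

From (8), (9) and Lemma 3,
$$\bigl(\mathbb E_V\|H^D_{V,l}\|_\infty^2\bigr)^{1/2}\le2e^{7K/2}\lambda^{l/4}.\tag{10}$$
Thus the series defining $\psi_{V,D}$ converges uniformly for almost every $V$, and $\mathbb E_V\|\psi_{V,D}\|_\infty<\infty$.

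*Step 2: exactness.* Fix $V$, and let $w=W\gamma+\sigma\varepsilon$. The density of $u$ is a continuous function of $u^\top W\gamma$. By Fact 2, its component in $\mathcal H_l(V)$ lies in $\mathcal C_l(V)$. The function $\psi_{V,D}$ is orthogonal to all these spaces, so $\mathbb E\psi_{V,D}(u)=0$. The two Gaussian projections of $w$ are independent, so $u'$ is independent of $u$. Fubini's theorem now gives (a).

*Step 3: the corrections are uniformly small.* We show that
$$f(w)=\mathbb E_V\bigl[\mathbf 1\{u'\in G\}h_d(v_V^\top u)+\mathbf 1\{u'\notin G\}h_L(v_V^\top u)\bigr]+o(1)\tag{11}$$
uniformly over unit vectors $w$. By Lemma 2, this implies (b).

By (10), degrees above $L$ contribute at most $Ce^{7K/2-\delta L/4}=o(1)$. It remains to bound
$$S(w)=\sum_{d<l\le L}\mathbb E_V\bigl[\mathbf 1\{u'\in G\}\,|H^d_{V,l}(u)|\bigr].$$
If $P(u'\in G)\le e^{-10K}$, then Cauchy–Schwarz and (10) give $S(w)\le Ce^{-3K/2}$.

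Suppose instead that $P(u'\in G)>e^{-10K}$. Put $t=w^\top u'=\|P_{V^\perp}w\|$. Given $t$, the vector $u'$ is uniform on the section of the sphere where $w^\top y=t$. Moreover $\delta/2\le t^2\le1/2$ except with probability $e^{-cn}$. Since $K=o(n)$, there is a section in this range on which $G$ has probability at least $e^{-11K}$.

Let $y$ be uniform on that section. By Fact 5, the median of $\operatorname{dist}(y,G)$ is at most $C\sqrt{K/n}$. For $l\le L$ its $L^l$ norm is at most $C\sqrt{(K+l)/n}\le C\sqrt{K/n}$. Applying (4) at a nearest point of $G$, we obtain
$$\mathbb EM_l(y)\le(C/\Lambda)^l .$$

Now $M_l$ is the norm of the map $y\mapsto\bigl(H^d_{V,l}(P_Vy)\bigr)_V$. This map is a homogeneous harmonic polynomial on $\mathbb R^\nu$ with values in a Hilbert space. Fact 3 and the triangle inequality give $(t/2)^lM_l(w)\le\mathbb EM_l(y)$. Hence $M_l(w)\le(C/\Lambda)^l$.

When $\|P_Vw\|^2\ge1/2$, homogeneity gives $|H^d_{V,l}(u)|\le2^{l/2}|H^d_{V,l}(P_Vw)|$. On the complementary event, which has probability at most $e^{-cn}$, we use (10). Therefore
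$$S(w)\le\sum_{l>d}(C/\Lambda)^l+Ce^{7K/2-cn/2}=o(1),$$
which proves (11).

*Step 4: the set $G$ is large.* Let $g\sim\mathcal N_\nu(0,I)$, and define
$$\Xi_l(g)^2=\sum_{i\le l}\frac1{i!}\,\mathbb E_V\bigl\|\nabla^i(H^d_{V,l}\circ P_V)(g)\bigr\|^2 .$$
By Fact 4, (8) and (9), for $d<l\le L$,
$$\mathbb E\,\Xi_l(g)^2=2^l\,\mathbb EM_l(g)^2\le2^l(N+2l)^l\,4\Lambda^{-4l}\le4(4n)^l\Lambda^{-4l}.$$
Hence, with probability tending to one, $\Xi_l(g)^2\le(8n)^l\Lambda^{-4l}$ for all these $l$, and $n/4\le\|g\|^2\le2n$.

Taylor's formula and Cauchy–Schwarz give, for every $z\in\mathbb R^\nu$,
$$M_l(g+z)\le\Xi_l(g)\Bigl(\sum_{i\le l}\frac{\|z\|^{2i}}{i!}\Bigr)^{1/2}\le\Xi_l(g)\,e^{l/2}\bigl(1+\|z\|/\sqrt l\bigr)^l .$$
Take $y_0=g/\|g\|$ and $z=\|g\|(y'-y_0)$, and recall that $l\ge K/(2\Lambda)$. It follows that, for all $y_0$ outside a set of probability $o(1)$,
$$M_l(y')\le(C\Lambda^{-3/2})^l\bigl(1+\sqrt{n/K}\,\|y'-y_0\|\bigr)^l$$
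for all unit $y'$ and all $d<l\le L$. Fix any constant $C'$. By the triangle inequality, for large $n$, every unit vector within $C'\sqrt{K/n}$ of such a $y_0$ belongs to $G$.

Let $w=\mu+\varepsilon$ with $\|\mu\|^2\le CK$. Under the joint law of $V$ and $\varepsilon$, the direction $y_0$ of $P_{V^\perp}\varepsilon$ is uniform. With probability tending to one,
$$\|u'-y_0\|\le2\|\mu\|/\|P_{V^\perp}\varepsilon\|\le C'\sqrt{K/n}.$$
Therefore $P(u'\in G)\to1$, uniformly in $\mu$.

*Step 5: power.* Let $w=bv+\rho+\varepsilon$ be as in (c). We have $\|P_Vv\|^2\to1-\delta$ in probability. Invariance under rotations that fix $v$ gives
$$|v^\top P_V\rho|\le|v^\top\rho|+O_P(\|\rho\|/\sqrt n)=o_P(\sqrt d),$$
where we used $K^2/(nd)\le2\Lambda e^{-\Lambda}\to0$. The part of $P_Vw$ orthogonal to $v_V$ has norm at most $\|\rho\|+\|P_V\varepsilon\|=\{1+o_P(1)\}\sqrt N$.

Let $b_0$ be either $\sqrt{(2+\eta)kr}$ or $3\sqrt L$. Since $b_0^2=o(N)$, we obtain
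$$\sqrt N\,|v_V^\top u|\ge\{1-o_P(1)\}\sqrt{1-\delta}\;b_0\qquad\text{uniformly over }|b|\ge b_0 .$$
By the choice of $\delta$ and Lemma 2, $h_d(v_V^\top u)\to1$ in probability. If $|b|\ge3\sqrt L$, then also $h_L(v_V^\top u)\to1$. If $|b|<3\sqrt L$, then $\|bv+\rho\|^2\le CK$, and Step 4 gives $P(u'\in G)\to1$. In both cases (c) follows from (11). ∎

### A.5 The detection boundary

**Proof of Theorem 3.**

*Lower bound.* If $r_-=1$, then (3) holds with $B=r=1$. Otherwise take $r=r_-$ and $B=\lceil\eta k/2\rceil$. Then $n/(Br)\le Cn/(ka)=C\Lambda e^\Lambda$, and so, for large $n$,
$$\log\binom{\lceil n/B\rceil+r-1}{r}\le r\log\Bigl\{e\Bigl(1+\frac n{Br}\Bigr)\Bigr\}\le(1-\eta)\{1+o(1)\}a\Lambda\le\log(p/k).$$
As $B\le k$, condition (3) holds again.

In both cases Theorem 2 applies with $k_0=0$ and $d\ge(1-\eta/2)kr_-\to\infty$. Choose $n\tau^2\beta^2/\sigma^2=2(1-\eta)kr_-$ and $\gamma=-\beta\pi$. The mean of $Y$ is then $\beta\tau\xi$, and $\|\xi\|^2/n\to1$ in probability. Hence $b^2/(2d)$ is bounded away from one with probability tending to one, and the bound of Theorem 2 tends to zero. The constant test shows that $\operatorname{pow}\ge\alpha$.

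*Upper bound.* Write $Y=\beta\tau\xi+Z\gamma'+\sigma\varepsilon$, where $\gamma'=\gamma+\beta\pi$ is $2k$-sparse. Let $\mathcal D_0$ consist of the first $\lfloor\eta n/8\rfloor$ observations and $\mathcal D_1$ of the others. Subscripts $0$ and $1$ denote restriction to these sets.

With probability tending to one, the design has the following properties.

(i) For $i=0,1$, all real $t$ and all $4k$-sparse $\theta$, the quantity $\|t\xi_i+Z_i\theta\|^2$ is within a factor two of $|\mathcal D_i|(t^2+\theta^\top\Sigma\theta)$.

(ii) The projection of $\xi_1$ onto any $4k$ columns of $Z_1$ has squared norm at most $CK$, and $\|\xi_1\|^2\ge(1-\eta/6)n$.

Indeed, there are $e^{O(K)}$ supports and $K=o(n)$. For (i), use the fact that the singular values of a standard Gaussian $s\times s'$ matrix, $s\ge s'$, lie within $\sqrt{s'}+t$ of $\sqrt s$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). For (ii), use chi-square tail bounds.

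For a set $\mathcal A$ of $2k$ variables, let $R_{\mathcal A}$ be the residual maker of the corresponding columns of $Z_1$. Its range has dimension $\nu=|\mathcal D_1|-2k$. Given $Z$, the direction $v_{\mathcal A}$ of $R_{\mathcal A}\xi_1$ is uniform in that range. There are at most $e^{3K}$ sets $\mathcal A$. Hence, with probability tending to one, Proposition 1 applies to all of them at once, with $W=R_{\mathcal A}Z_1$ and $v=v_{\mathcal A}$. It gives functions $f_{\mathcal A}$ with values in $[-\epsilon_n,1+\epsilon_n]$, where $\epsilon_n\to0$.

Fix a design with all these properties. Select the set $\mathcal A$ that minimizes the residual sum of squares when $Y_0$ is regressed on $\xi_0$ and the columns of $Z_0$ in $\mathcal A$. Define
$$\phi(Y)=\alpha+\frac{1-\alpha}{1+\epsilon_n}\,f_{\mathcal A}(R_{\mathcal A}Y_1).$$
This lies in $[0,1]$ once $\epsilon_n\le\alpha$. Under the hypothesis, Proposition 1(a) applies conditionally on $Y_0$, whichever set is selected. So $\phi$ is exact.

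It remains to check the conditions of Proposition 1(c). Let $\hat\gamma$ be the fitted nuisance vector. By the basic inequality for least squares, the error of the fitted values on $\mathcal D_0$ is at most $2\sigma$ times the largest norm of a projection of $\varepsilon_0$ onto $\xi_0$ and $4k$ columns. This bound is at most $C\sigma\sqrt K$ on an event that does not depend on the parameters and whose probability tends to one.

On that event, (i) gives $\|Z_1(\hat\gamma-\gamma')\|^2\le CK\sigma^2$. Consequently
$$R_{\mathcal A}Y_1/\sigma=bv_{\mathcal A}+\rho+R_{\mathcal A}\varepsilon_1,\qquad b=\beta\tau\|R_{\mathcal A}\xi_1\|/\sigma,\qquad \rho=R_{\mathcal A}Z_1(\gamma'-\hat\gamma)/\sigma,$$
with $\|\rho\|^2\le CK$.

By (ii), $\|R_{\mathcal A}\xi_1\|^2\ge(1-\eta/4)n$. The vector $\rho$ lies both in the range of $R_{\mathcal A}$ and in the span of $4k$ columns of $Z_1$. Thus (ii) also gives $|v_{\mathcal A}^\top\rho|\le CK/\sqrt n$. These constants depend only on $\eta$, so $C_0$ can be chosen to exceed them.

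Finally, if $n\tau^2\beta^2/\sigma^2\ge2(1+\eta)kr_+$, then
$$b^2\ge2(1+\eta)(1-\eta/4)kr_+\ge(2+\eta)kr_+ .$$
By Proposition 1(c) and scale invariance, the power tends to one uniformly. ∎

### A.6 Approximate exactness

**Proof of Proposition 2.** Take $\sigma=1$ and $\Psi(\mu)=\mathbb E\phi(\mu+\varepsilon)-\alpha$. Differentiating the Gaussian density shows that the $l$-th derivative of $\Psi$ along a unit vector is bounded by $\sqrt{l!}$ everywhere.

On a line through the origin in the span of $k$ columns, we have $|\Psi|\le\Delta$. Kolmogorov's (1939) inequality $\|g^{(l)}\|_\infty\le2\|g\|_\infty^{1/2}\|g^{(2l)}\|_\infty^{1/2}$ then bounds the $l$-th derivative along this line by
$$2\sqrt\Delta\,\{(2l)!\}^{1/4}\le2\sqrt{\Delta\,2^l\,l!}.$$
A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938). So the same bound holds for mixed derivatives at zero along any $l\le k$ normalized columns.

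The minimum-norm solution of $Z\gamma=\mu$ satisfies $\sum_j|\gamma_j|\,\|z_j\|\le\kappa b$. Expanding by multilinearity, the Taylor term of $\Psi(\mu)$ of order $l\le d$ is at most $2\sqrt\Delta\,(\kappa b)^l\sqrt{2^l/l!}$ in absolute value. We have $\sum_l\sqrt{2^l/l!}<7$, and the remainder is at most $b^{d+1}/\sqrt{(d+1)!}$. The claim follows. ∎
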